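\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat\phi}
\newcommand{\G}{\mathcal G}
\newcommand{\OJB}{\Omega_{J,B}}
\newcommand{\loc}[1]{\langle #1\rangle}

\begin{document}
\title{Draws from the Log-concave Martingale Posterior\\ Have Singular Continuous Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The martingale posterior of Cui and Walker is obtained by sampling from the log-concave nonparametric maximum likelihood estimate (NPMLE), refitting, and repeating indefinitely. Every iterate has a piecewise linear log-density. We ask what shape the limit has. We prove that, for every data set, the limiting log-density is almost surely strictly concave and continuously differentiable on the interior of its support, while its second derivative is zero almost everywhere. So no linear piece and no kink survives, and the score function is a strictly decreasing, continuous, singular function. More strongly, the curvature measure is almost surely singular with respect to any measure chosen in advance, and two independent draws have mutually singular curvatures. The proofs combine a local Marshall-type inequality with a change of measure on the imputed observations.
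\end{abstract}

\section{Introduction}
\label{sec:intro}
In this paper we determine the local shape of a random density introduced by Cui and Walker~\cite{CW}. Given data $X_1<\cdots<X_N$, let $\hf_N=\exp\hp_N$ be the log-concave NPMLE. For $n\ge N$, draw $X_{n+1}$ from $\hf_n$ and let $\hf_{n+1}$ be the NPMLE of $X_{1:n+1}$. The law of the limit $f_\infty=\exp\phi_\infty$ serves as a posterior distribution, in the predictive sense of Fong, Holmes and Walker~\cite{FHW}.

When a posterior comes from a prior, the almost sure features of its draws can usually be read off from the prior. For instance, the prior of Mariucci et al.~\cite{MRS} builds the log-density from a Dirichlet process. That process is discrete~\cite{Blackwell}, so all the bending takes place at countably many kinks. Here there is no prior to consult. Each $\hp_n$ is piecewise linear, with kinks at some of the observations, called knots~\cite{DR}. Sampling from a linear piece gives the next fit no systematic reason to bend, so one might expect $\phi_\infty$ to retain linear pieces or kinks. One might also expect that endless refitting produces a smooth curve.

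Both guesses are wrong. Let $I$ be the interior of $\{f_\infty>0\}$, and call the nonnegative measure
$$\mu=-\phi_\infty''$$
on $I$ the \emph{curvature} of the draw, the derivative being taken in the sense of distributions. We prove the following for every data set with $N\ge2$.
\begin{itemize}
\item Almost surely, $\mu$ gives positive mass to every open subinterval of $I$ (Theorem~\ref{thm:strict}).
\item Almost surely, $\mu$ has no atoms (Theorem~\ref{thm:smooth}).
\item For every nonrandom $\sigma$-finite measure $\nu$, almost surely $\mu\perp\nu$ (Theorem~\ref{thm:singular}).
\end{itemize}
With $\nu$ equal to Lebesgue measure, these say that $\phi_\infty'$ is strictly decreasing and continuous, and has derivative zero almost everywhere. The same three properties describe a typical convex body in the sense of Baire category, by results of Klee~\cite{Klee} and Zamfirescu~\cite{Zam}. Random singular functions were also constructed by Dubins and Freedman~\cite{DF}, using recursive splitting. In our setting they are produced by maximum likelihood alone.

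The closest earlier work is \cite{CW}, where convergence and asymptotic exchangeability are established for maximizers over a set of concave functions that is compact in the supremum metric. For other predictive schemes, absolute continuity of the limiting distribution has been studied by Berti, Pratelli and Rigo~\cite{BPR} and, for kernel density estimates, by Hilbert et al.~\cite{Hilbert}. Fong and Yiu~\cite{FY} study the support of a quantile martingale posterior, and Barzilai and Shamir~\cite{BS} study the stability of iterated parametric maximum likelihood. We know of no earlier result on the curvature of $\phi_\infty$. There are two obstacles. First, $(\hf_n)$ is not a martingale, and at the scales which matter its drift is not negligible compared with its noise. Second, the existing local theory of the NPMLE~\cite{BRW,DR} concerns independent samples from a density of known regularity, whereas here the regularity is what we wish to find.

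Section~\ref{sec:main} sets up the process, develops local estimates and a change of measure, and proves the three theorems. Section~\ref{sec:illustrations} draws consequences for posterior samples and makes a comparison with \cite{MRS}. Section~\ref{sec:discussion} closes with some open questions.

\section{The curvature of a posterior draw}
\label{sec:main}
The data are fixed, and by affine equivariance we take $X_1=0$ and $X_N=1$. Let $P$ be the law of $X_{N+1:\infty}$ and let $\G_n=\sigma(X_{1:n})$. The $X_i$ are almost surely distinct, and each $\hp_n$ is finite, concave and piecewise linear on $[0,1]$. Its knot set $S_n$ consists of $0$, $1$ and the points where the slope changes. Put $\mu_n=-\hp_n''$ on $(0,1)$.

We write $F_n$ for the empirical distribution, and $\hF_n$, $F_\infty$ for the distributions with densities $\hf_n$, $f_\infty$. A measure and its distribution function share a symbol. For a signed measure $\pi$ we write $\pi(g)=\int g\,d\pi$, and $g\pi$ is the measure with density $g$ with respect to $\pi$. Also $[x\pm t]=[x-t,x+t]$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The following is contained in Theorems 2.2 and 2.4 and Corollary 2.5 of \cite{DR}.

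\begin{theorem}[D\"umbgen and Rufibach]
\label{thm:DR}
Let $D_n(x)=\int_0^x\{F_n(y)-\hF_n(y)\}\,dy$.
\begin{enumerate}
\item[(a)] $F_n(\phi-\hp_n)\le \hF_n(\phi-\hp_n)$ for every concave $\phi:[0,1]\to\mathbb R$.
\item[(b)] $D_n\ge0$ on $[0,1]$, and $D_n=0$ on $S_n$.
\item[(c)] $0\le F_n(x)-\hF_n(x)\le 1/n$ for $x\in S_n$.
\end{enumerate}
\end{theorem}

\subsection{The algorithm and its noise}
As a preliminary we need a rate of convergence for the unrestricted iterates. A crude rate is enough, and it follows from the classical device of bounding likelihood ratios by upper brackets; see, for example, \cite{WS}.

\begin{lemma}[A preliminary rate]
\label{lem:rate}
Almost surely there is a log-concave density $f_\infty$ such that $h^2(\hf_n,f_\infty)=O(n^{-2/3})$.
\end{lemma}
\begin{proof}
By \cite[Theorem 4]{KS} there are $\eta_0,C_0>0$ such that, for all $\epsilon>0$, the log-concave densities with mean in $[-1,1]$ and variance in $[1\pm\eta_0]$ are covered by at most $\exp(C_0\epsilon^{-1/2})$ brackets of Hellinger width $\epsilon$. For some universal $h_0>0$, this class contains every log-concave density within Hellinger distance $h_0$ of a log-concave density with mean $0$ and variance $1$. This follows by a subsequence argument, since the standardized laws are tight and weak convergence of log-concave laws implies convergence of moments \cite[Proposition 4 of the arXiv version]{KS}. By affine invariance, the bracketing bound holds for every Hellinger ball of radius $h_0$ in the log-concave class.

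Put $\epsilon=n^{-2/3}$ and $d=(C_0+3)\epsilon$, with $n$ so large that $d\le h_0^2$. Let $T$ be the first $k>n$ with $h^2(\hf_k,\hf_n)>d$, and suppose $T\le2n$. With $L_k(\phi)=\sum_{i\le k}\phi(X_i)$ we have
$L_k(\hp_k)\ge L_k(\hp_{k-1})=L_{k-1}(\hp_{k-1})+\hp_{k-1}(X_k)$. Hence both $\phi=\hp_{T-1}$ and $\phi=\hp_T$ satisfy
\begin{equation}\label{eq:leader}
L_T(\phi)\ge L_n(\hp_n)+\sum_{i=n+1}^T\hp_{i-1}(X_i).
\end{equation}
So does any convex combination of the two. It still does after normalization to a log-density, because the normalizing integral is at most $1$ by H\"older's inequality. By continuity, one of the resulting densities $f=e^\phi$ has $h^2(f,\hf_n)=d$. Theorem~\ref{thm:DR}(a) gives
$L_n(\hp_n)-L_n(\phi)\ge n\int\hf_n\log(\hf_n/f)\ge nd$, so that by \eqref{eq:leader}
$$\prod_{i=n+1}^T f(X_i)/\hf_{i-1}(X_i)\ge e^{nd}.$$

Now condition on $\G_n$. The density $f$ lies below one of at most $\exp(C_0\epsilon^{-1/2})$ fixed functions $u$ with $\int u\le(1+\epsilon)^2$. For each such $u$, the process $\prod_{i=n+1}^k u(X_i)/\{(1+\epsilon)^2\hf_{i-1}(X_i)\}$, $k\ge n$, is a nonnegative supermartingale. The maximal inequality and a union bound yield
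$$P(T\le 2n)\le\exp(C_0\epsilon^{-1/2}+2n\epsilon-nd)=\exp(-n^{1/3}).$$
By the Borel--Cantelli lemma and summation over dyadic blocks, $\hf_n^{1/2}$ almost surely converges in $L^2$ at rate $n^{-1/3}$. The limiting density has a log-concave version by \cite[Proposition 2]{CS}.
\end{proof}

The last cited proposition also gives $\hf_n\to f_\infty$ almost everywhere. By concavity, $\hp_n\to\phi_\infty$ locally uniformly on $I$, with locally uniformly bounded slopes \cite[Theorems 10.6 and 10.8]{Rock}. Supporting lines at a point of $I$ then bound the $\hp_n$ from above on $[0,1]$, uniformly in $n$.

For a compact interval $J$ with rational endpoints and an integer $B\ge1$, let $\OJB$ be the event that $J\subset I$ and, for all $n\ge N$,
$$\hf_n\le B\ \text{ on }[0,1],\qquad |\hp_n(x)|,\ |\hp_n'(x\pm)|\le B\ \text{ for }x\in J,\qquad h^2(\hf_n,f_\infty)\le Bn^{-2/3}.$$
Almost surely, for every such $J\subset I$ there is a $B$ for which $\OJB$ occurs. It therefore suffices to work on one of these countably many events. \emph{From now on, $C$ denotes a nonrandom constant which depends only on $B$ and $N$ and may change from line to line.} On $\OJB$ we have $\mu(J)\le 2B$ and
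\begin{equation}\label{eq:L2}
\int(\hf_j-\hf_k)^2\le C\min(j,k)^{-2/3},\qquad \int_J(\phi_\infty-\hp_n)^2\le Cn^{-2/3},
\end{equation}
where, to secure the bound on $\mu(J)$ at the endpoints of $J$, we include $|\phi_\infty'(x\pm)|\le B$ for $x\in J$ in the definition of $\OJB$.

The noise of the algorithm is described by the signed measures
$$\xi_k=\delta_{X_k}-\hF_{k-1}\quad(k>N),\qquad E_k=\frac1k\sum_{i=N+1}^k\xi_i .$$
Directly from the definitions,
\begin{align}
F_k-\hF_k&=E_k+\frac1k\sum_{j=N}^{k-1}(\hF_j-\hF_k)+\frac Nk(F_N-\hF_k),\label{eq:past}\\
F_{k+1}-F_k&=\frac{\xi_{k+1}-(F_k-\hF_k)}{k+1}.\label{eq:step}
\end{align}
We measure the size of a signed measure $\pi$ near $x$, at scale $r$, by
$$\|\pi\|_{x,t}=\sup\{|\pi(A)|: A\subset[x\pm t]\text{ an interval}\},\qquad \loc{\pi}_{x,r}=\sup_{t>0}\,\min(1,r/t)\,\|\pi\|_{x,t}.$$
The seminorm $\loc{\cdot}_{x,r}$ is at most the total variation norm, and it satisfies
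\begin{equation}\label{eq:scale}
\loc\pi_{x,r}\le\loc\pi_{x,\rho}\le\frac\rho r\loc\pi_{x,r}\quad(r\le\rho),\qquad\quad \loc\pi_{y,r}\le2\loc\pi_{x,r}\quad(|x-y|\le r).
\end{equation}
For a sequence $\zeta=(\zeta_i)_{i>N}$ of signed measures put
$$Z_n[\zeta](x,r)=\sup_{k\ge n}\,(k/n)^{1/4}\Big\langle\frac1k\sum_{i=N+1}^k\zeta_i\Big\rangle_{x,r},\qquad Z_n=Z_n[\xi].$$
The next lemma will be used under laws other than $P$ as well.

\begin{lemma}[Size of the noise]
\label{lem:noise}
Let $Q$ be a law for $X_{N+1:\infty}$ on $[0,1]^\infty$, and let $\zeta_k=\chi_k\{\delta_{X_k}-Q(X_k\in\cdot\mid\G_{k-1})\}$. Suppose that $\chi_k\in\{0,1\}$ is $\G_{k-1}$-measurable, and that the conditional law has a density bounded by $2B$ when $\chi_k=1$. Then for $n\ge N$, $x\in[0,1]$, $n^{-1/2}\le r\le1$ and $1\le s\le3\log n$,
\begin{equation}\label{eq:noise}
Q\big(Z_n[\zeta](x,r)>C\sqrt{sr/n}\,\big)\le Ce^{-s}.
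\end{equation}
Moreover, $P$-almost surely on $\OJB$, for all large $n$,
\begin{equation}\label{eq:uniform}
Z_n(x,r)\le C\sqrt{r\log n/n}\qquad\text{for all }x\in[0,1]\text{ and }r\in[n^{-1/2},1].
\end{equation}
\end{lemma}
\begin{proof}
Let $T_k=\sum_{i\le k}\zeta_i$, and fix $m\ge N$, $t\le2$ and any $s\ge1$. Bisect $[x\pm t]$ repeatedly until the cells have length at most $1/m$. For a cell $A$ of level $l$, Freedman's inequality~\cite{Freedman} shows that
$$\max_{k\le m}|T_k(A)|\le C\big\{\sqrt{mt2^{-l}(s+l)}+s+l\big\}$$
with probability at least $1-2e^{-s-l}$. These bounds hold for all cells together with probability at least $1-Ce^{-s}$. Any subinterval of $[x\pm t]$ is a disjoint union of at most two cells of each level and subsets of at most two cells of the last level. For a subset $A'$ of a cell $A$ of the last level, $|T_k(A')|\le|T_k(A)|+2B$ when $k\le m$. Summing over the $O(\log m)$ levels, with probability at least $1-Ce^{-s}$,
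$$\max_{k\le m}\|T_k\|_{x,t}\le C\big\{\sqrt{mts}+(s+\log m)^2\big\}.$$
Apply this with $m=2^{i+1}n$, $t=2^jr\le2$, and $s+i+j$ in place of $s$, for all $i,j\ge0$. With probability at least $1-Ce^{-s}$ we obtain
$$Z_n[\zeta](x,r)\le \frac Cn\sup_{i,j}2^{-3i/4-j}\Big\{\sqrt{2^{i+j}nr(s+i+j)}+(s+i+j+\log n)^2\Big\}.$$
In the stated range of $r$ and $s$ this is at most $C\sqrt{sr/n}$, which proves \eqref{eq:noise}.

For \eqref{eq:uniform}, take $Q=P$ and $\chi_k=1\{\sup\hf_{k-1}\le B\}$, so that $\zeta=\xi$ on $\OJB$. Use \eqref{eq:noise} with $s=3\log n$, for all $x\in[0,1]$ that are multiples of $1/n$ and all $r\in[n^{-1/2},1]$ that are powers of $2$. The Borel--Cantelli lemma and \eqref{eq:scale} finish the proof.
\end{proof}

We remove from $\OJB$ the null set on which \eqref{eq:uniform} fails infinitely often or two observations coincide. Then \eqref{eq:past} shows that $F_k\to F_\infty$ weakly on $\OJB$.

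\subsection{Local estimates}
The estimates in this subsection hold path by path on $\OJB$. By \eqref{eq:step}, the drift of the algorithm is governed by $F_k-\hF_k$, that is, by $D_k$. We bound $D_k$ by the noise. The argument is in the spirit of the Marshall inequalities of \cite{DRW,KGS}. What we need beyond these is that the bound is local, and that any component of the noise which is concave between knots can be removed from it.

\begin{lemma}[A local Marshall-type inequality]
\label{lem:marshall}
On $\OJB$, let $k\ge N$, $x\in J$, and let $\rho>0$ satisfy $\rho\ge\operatorname{dist}(x,S_k)$. If $p$ is a bounded function on $[0,1]$ which is concave between any two consecutive points of $S_k$, then
$$0\le D_k(x)\le C\rho\,\big\{\loc{E_k-p\hF_k}_{x,\rho}+k^{-2/3}\big\}.$$
\end{lemma}
\begin{proof}
We may assume $a<x<b$ for consecutive knots $a,b$. Put $L=b-a$ and $u=\min(x-a,b-x)\le\rho$. Since $\hp_k$ is affine on $[a,b]$ and $x\in J$, we have $e^{-2B}\le\hf_k\le B$ on all of $[a,b]$.

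\emph{A test function.} Let $g_0(y)=(x-y)_+$ if $u=x-a$, and $g_0(y)=(y-x)_+$ otherwise. Let $\ell$ be the projection of $g_0$ onto the affine functions in $L^2((a,b),\hF_k)$, and set $g=(g_0-\ell)1_{(a,b)}$. From
$$L\|\ell\|_\infty^2\le C\int_a^b\ell^2\hf_k=C\int_a^b\ell g_0\hf_k\le Cu^2\|\ell\|_\infty,$$
with the norm taken on $[a,b]$, we get $\|\ell\|_\infty\le Cu^2/L$ and $|g|\le Cu$. A monotone function on an interval is a superposition of indicators of subintervals. Hence for every signed measure $\pi$,
\begin{equation}\label{eq:gnorm}
|\pi(g)|\le u\|\pi\|_{x,u}+C(u^2/L)\|\pi\|_{x,L}\le Cu\loc\pi_{x,u}.
\end{equation}

On $(a,b)$ the function $g$ is convex, nonzero and orthogonal to the affine functions, so it changes sign twice. Thus there are $a<\alpha<\beta<b$ with $g\le0$ on $[\alpha,\beta]$ and $g\ge0$ elsewhere. A concave function minus its chord through $\alpha$ and $\beta$ has the opposite signs. Therefore
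\begin{equation}\label{eq:sign}
\int g\,\psi\,\hf_k\le0\qquad\text{for every bounded concave }\psi\text{ on }(a,b).
\end{equation}
Next, integrate by parts. Since $D_k(a)=D_k(b)=0$, we have $-\int_a^b g'(y)\{F_k(y)-\hF_k(y)\}\,dy=D_k(x)$. By Theorem~\ref{thm:DR}(c), $|F_k-\hF_k|\le1/k$ at $a$ and at $b-$, so the boundary terms are small:
\begin{equation}\label{eq:parts}
|(F_k-\hF_k)(g)-D_k(x)|\le Cu/k.
\end{equation}

\emph{The earlier fits.} We claim that
\begin{equation}\label{eq:earlier}
(\hF_j-\hF_k)(g)\le Cu\,j^{-2/3}\qquad(N\le j<k).
\end{equation}
On $[a,b]$ the function $v=\hp_j-\hp_k$ is concave, with $v\le C$ and $\int_a^b(e^{v/2}-1)^2\le Cj^{-2/3}$. So the set $\{v<-1\}$ has measure at most $w$, where $w$ is a suitable constant multiple of $j^{-2/3}$. If $L\le4w$, then \eqref{eq:earlier} follows from $|g|\le Cu$ and the bound on the densities. Otherwise, concavity gives $-1\le v\le C$ on $[a+w,b-w]$. Let $\psi$ equal $v$ on $[a+2w,b-2w]$, and continue it to $[a,b]$ along supporting lines at the two ends. These lines have slope at most $C/w$ in absolute value, so $\psi$ is concave and $|\psi|\le C$. Hence
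$$\int_a^b|e^v-1-\psi|\le Cw+C\int_{a+2w}^{b-2w}(e^{v/2}-1)^2\le Cj^{-2/3}.$$
As $(\hF_j-\hF_k)(g)=\int g\,(e^v-1)\hf_k$, the claim follows from \eqref{eq:sign}.

Finally, \eqref{eq:past}, \eqref{eq:parts} and \eqref{eq:earlier} give $D_k(x)\le E_k(g)+Cuk^{-2/3}$. By \eqref{eq:sign}, $E_k(g)\le(E_k-p\hF_k)(g)$. Now apply \eqref{eq:gnorm} and \eqref{eq:scale}.
\end{proof}

To measure curvature, fix once and for all a smooth function $H$ with $0\le H\le1$, equal to $1$ on $[-1/2,1/2]$ and with compact support in $(-1,1)$. For an interval $W=[x\pm\rho]\subset J$ define
$$H_W(y)=H\Big(\frac{y-x}\rho\Big),\qquad \gamma_W(y)=-H''\Big(\frac{y-x}\rho\Big),\qquad \Gamma_n(W)=\rho^2\int H_W\,d(\mu-\mu_n).$$
Thus $\Gamma_n(W)$ records the change of curvature in $W$ after time $n$. Note that $\int\gamma_W=0$, and that $\int\gamma_W\psi=\rho^2\int H_W\,d(-\psi'')$ when $\psi$ is concave on $W$. We also define
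$$M_n(g)=\sum_{k>n}\frac{\xi_k(g)}k,\qquad U_n(x)=\sup_{k\ge n}\operatorname{dist}(x,S_k).$$

\begin{lemma}[Change of curvature]
\label{lem:change}
On $\OJB$, let $W=[x\pm\rho]\subset J$ and $g=\gamma_W/\hf_n$. Then
\begin{equation}\label{eq:change}
|\Gamma_n(W)-M_n(g)|\le\frac C\rho\,\sup_{k\ge n}\,(k/n)^{1/4}\sup_{y\in W}D_k(y)+Cn^{-2/3}.
\end{equation}
If in addition $\rho\ge U_n(x)$, then
\begin{equation}\label{eq:stable}
|\Gamma_n(W)|\le C\{Z_n(x,\rho)+n^{-2/3}\}.
\end{equation}
\end{lemma}
\begin{proof}
The function $g$ is continuous and vanishes outside $W$. Since $\hp_n$ and the monotone function $\hp_n'$ are bounded on $J$, the total variations of $g$ and $g'$ are at most $C$ and $C/\rho$ respectively. We have
$$(F_\infty-\hF_n)(g)=\int\gamma_W\,(e^{\phi_\infty-\hp_n}-1),\qquad \Gamma_n(W)=\int\gamma_W\,(\phi_\infty-\hp_n).$$
By \eqref{eq:L2} these differ by at most $Cn^{-2/3}$. Summation by parts and \eqref{eq:uniform} show that the series $M_n(g)$ converges, with
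\begin{equation}\label{eq:abel}
M_n(g)=-E_n(g)+\sum_{k\ge n}\frac{E_k(g)}{k+1}.
\end{equation}
Summing \eqref{eq:step} gives
$$(F_\infty-\hF_n)(g)=M_n(g)+(F_n-\hF_n)(g)-\sum_{k\ge n}\frac{(F_k-\hF_k)(g)}{k+1}.$$
Here $|(F_k-\hF_k)(g)|=|\int D_k\,dg'|\le(C/\rho)\sup_WD_k$, and $\sum_{k\ge n}(n/k)^{1/4}/(k+1)\le C$. This proves \eqref{eq:change}.

If $\rho\ge U_n(x)$, then every $y\in W$ is within $2\rho$ of $S_k$ for all $k\ge n$. Lemma~\ref{lem:marshall} with $p=0$ and \eqref{eq:scale} give $D_k(y)\le C\rho\{\loc{E_k}_{x,\rho}+k^{-2/3}\}$. Also $|E_k(g)|\le C\loc{E_k}_{x,\rho}$, so $|M_n(g)|\le CZ_n(x,\rho)$ by \eqref{eq:abel}. Inserting both bounds in \eqref{eq:change} proves \eqref{eq:stable}.
\end{proof}

The next lemma says that curvature in the limit forces the iterates to have knots nearby. It plays the part of the bounds on gaps between knots in \cite{GJW,BRW}, but assumes no regularity of $\mu$.

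\begin{lemma}[Distance to the knots]
\label{lem:knots}
On $\OJB$, let $x$ lie in the interior of $J$ and in the support of $\mu$. Then $U_n(x)\to0$. If $\rho=U_n(x)>0$ and $[x\pm\rho]\subset J$, then
$$\rho^2\,\mu[x\pm\rho/2]\le C\{Z_n(x,\rho)+n^{-2/3}\}.$$
\end{lemma}
\begin{proof}
If $\operatorname{dist}(x,S_k)$ stayed away from $0$ along a subsequence, $\phi_\infty$ would be affine near $x$. So $U_n(x)\to0$, and the supremum $\rho=U_n(x)>0$ is attained at some $k\ge n$. Then $U_k(x)=\rho$, and $\mu_k$ vanishes on the interior of $W=[x\pm\rho]$. Hence $\rho^2\mu[x\pm\rho/2]\le\Gamma_k(W)$. Apply \eqref{eq:stable} at time $k$, and use $Z_k\le Z_n$.
\end{proof}

\subsection{A change of measure}
We now show that the noise between times $n$ and $2n$ can leave a permanent mark on the curvature. The general plan, of excluding a limit by showing that the noise repeatedly has a chance to push the process away from it, is familiar from stochastic approximation~\cite{Pemantle}. The difficulty here is that the drift may undo the push. Lemma~\ref{lem:marshall} shows that it cannot undo a push in a concave direction. No nonzero compactly supported function is concave on the line, but an inverted tent is concave on each side of its apex. We therefore place the apex where there are always knots nearby, and look at the curvature created at one foot of the tent.

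Fix $J$, $B$ and $\delta\in(0,1/2]$, and let $n\to\infty$ along an infinite set of integers. Let $r=r_n\in(0,1]$ be nonrandom with $nr^3\to\infty$, and put
$$\sigma=\sqrt{r/n},\qquad m=\lfloor n/\log n\rfloor,\qquad \lambda_n=\sum_{k=n+1}^{2n}\frac1k\ge\frac12 .$$
For large $n$ we have $\sigma\ge n^{-2/3}$ and $r\ge m^{-1/2}$, and also $\sigma/r\to0$. Let $\tau_n\in[0,1]$ be $\G_m$-measurable. For $K\ge0$ define
$$W_n=[(\tau_n+r)\pm\delta r],\qquad q(y)=-K\,\frac\sigma r\Big(1-\frac{|y-\tau_n|}r\Big)_+,\qquad c_j=\hF_j(q).$$
Let $Q_n^K$ be the law of the following modified algorithm. If $n\le j<2n$ and $\sup\hf_j\le B$, then $X_{j+1}$ is drawn from $(1+q-c_j)\hf_j$. All other steps are unchanged. For large $n$ we have $|q-c_j|\le1$, so this is a probability density bounded by $2B$.

\begin{lemma}[Contiguity]
\label{lem:contig}
For every event $A$, $Q_n^K(A)^2\le e^{BK^2}P(A)$. If $A$ is fixed and $A_n\in\G_n$, then $Q_n^K(A\cap A_n)-P(A\cap A_n)\to0$.
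\end{lemma}
\begin{proof}
The likelihood ratio $dQ_n^K/dP$ is a product of $n$ factors, each with conditional second moment at most $1+B\int q^2\le1+BK^2/n$. The Cauchy--Schwarz inequality gives the first claim. For the second, approximate $A$ in $P$-probability by events in $\G_n$, use the first claim, and note that $Q_n^K=P$ on $\G_n$.
\end{proof}

In particular, suppose that on some event a statement holds for all large $n$. Then the probability that the event occurs and the $n$th statement fails tends to $0$ under $P$, and hence under $Q_n^K$. We use this without further comment.

The essential point of the next lemma is that the error in (ii) does not grow with $K$.

\begin{lemma}[Effect of the tilt]
\label{lem:tilt}
For each $\eta>0$ there is $C_*\ge1$, depending only on $B,N,\delta,\eta$, with the following property. For every $K\ge0$ and all $(r_n),(\tau_n)$ as above, there are events $A_n$ with $\limsup Q_n^K(A_n^c)\le\eta$ such that, on $A_n\cap\OJB$,
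\begin{enumerate}
\item[(i)] $Z_n(\tau_n,r)\le C_*(1+K)\sigma$;
\item[(ii)] if $W_n\subset J$ and $U_n(\tau_n)\le r/(1+K)$, then $\big|\Gamma_n(W_n)/\sigma-\lambda_n\delta^2K\big|\le C_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Q=Q_n^K$. Throughout, $n$ is large, and how large may depend on $K$. Let
$$\xi_k'=1\{\sup\hf_{k-1}\le B\}\,\{\delta_{X_k}-Q(X_k\in\cdot\mid\G_{k-1})\},$$
and define $E_k'$, $M_n'$, $Z_n'$ from $\xi'$ as $E_k$, $M_n$, $Z_n$ were defined from $\xi$. Let $g=\gamma_{W_n}/\hf_n$ if $W_n\subset J$ and $\hf_n\ge e^{-B}$ on $J$, and let $g=0$ otherwise.

\emph{The centred noise.} We first show that
\begin{equation}\label{eq:centred}
Z_n'(\tau_n,r)+|M_n'(g)|\le C_1\sigma
\end{equation}
on $\OJB$, outside an event of $Q$-probability at most $\eta+o(1)$, where $C_1\ge1$ depends only on $B,N,\eta$. The function $g$ is $\G_n$-measurable with $\int g^2\le Cr$. So $M_n'(g)$ has second moment at most $C\sigma^2$ under $Q$, and Chebyshev's inequality handles this term.

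Split $Z_n'$ according to whether the index of $\xi_i'$ exceeds $m$. Given $\G_m$ the point $\tau_n$ is fixed, so the indices $i>m$ are handled by \eqref{eq:noise}, with $s$ depending only on $B,N,\eta$. On $\OJB$ the indices $i\le m$ contribute at most $(m/n)Z_m(\tau_n,r)$. By \eqref{eq:uniform} this is eventually at most $C\sqrt{rm\log m}/n\le C\sigma$. This proves \eqref{eq:centred}. We take $A_n$ to be the complement of the exceptional event, and from now on we work on $A_n\cap\OJB$.

\emph{Proof of (i).} For $k\ge n$,
$$E_k-E_k'=\frac1k\sum_{n\le j<\min(k,2n)}(q-c_j)\hF_j .$$
Since $\int|q|\le K\sigma$, this has total variation at most $CK\sigma n/k$. Together with \eqref{eq:centred}, this gives (i).

\emph{Proof of (ii).} The norm of $q-c_j$ in $L^2[0,1]$ is at most $CKn^{-1/2}$. So by \eqref{eq:L2}, for $j,k\ge n$,
\begin{equation}\label{eq:swap}
\int|(q-c_j)(\hf_j-\hf_k)|\le CKn^{-5/6}\le\sigma .
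\end{equation}
For $k\ge n$, let $q_k$ be the translate of $q$ whose apex is at a point of $S_k$ nearest to $\tau_n$. The shift is at most $r/(1+K)$ and $q$ has total variation $2K\sigma/r$, so $\int|q-q_k|\le2\sigma$. As $q_k$ is concave on each side of its apex, the function
$$p_k=\frac1k\sum_{n\le j<\min(k,2n)}(q_k-c_j)$$
is concave between consecutive points of $S_k$. By \eqref{eq:swap} and the bound on $q-q_k$, the measure $E_k-p_k\hF_k-E_k'$ has total variation at most $C\sigma n/k$. Every $y\in W_n$ is within $3r$ of $S_k$. Hence Lemma~\ref{lem:marshall}, \eqref{eq:scale} and \eqref{eq:centred} give
$$D_k(y)\le Cr\big\{\loc{E_k'}_{\tau_n,r}+\sigma n/k+k^{-2/3}\big\}\le CC_1\,r\sigma\,(n/k)^{1/4}.$$
By \eqref{eq:change}, $|\Gamma_n(W_n)-M_n(g)|\le CC_1\sigma/\delta$.

It remains to evaluate
$$M_n(g)-M_n'(g)=\sum_{j=n}^{2n-1}\frac1{j+1}\int(q-c_j)\,g\,\hf_j .$$
By \eqref{eq:swap}, replacing each $\hf_j$ by $\hf_n$ changes the sum by at most $C\sigma$, and turns it into $\lambda_n\int q\,\gamma_{W_n}$. On $W_n$, the measure $-q''$ is a point mass of size $K\sigma/r^2$ at the centre. So $\int q\,\gamma_{W_n}=\delta^2K\sigma$, and (ii) follows from \eqref{eq:centred}.
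\end{proof}

\begin{lemma}[Creation of curvature]
\label{lem:create}
Let $\Omega'\subset\OJB$ have positive probability. Suppose that, on $\Omega'$, we have $U_n(\tau_n)/r_n\to0$ and $W_n\subset J$ for all large $n$. Then
$$\liminf_{n}P\Big(\Omega'\cap\big\{W_n\subset J,\ \mu(W_n)\ge(nr_n^3)^{-1/2}\big\}\Big)>0 .$$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tilt} with $\eta=P(\Omega')/2$ and $K=2(C_*+1)/\delta^2$. When the hypotheses and conclusion of (ii) hold, $r^2\mu(W_n)\ge\Gamma_n(W_n)\ge\sigma$, so that $\mu(W_n)\ge(nr^3)^{-1/2}$. Since $Q_n^K(\Omega')\to P(\Omega')$, the event in the statement has $Q_n^K$-probability at least $P(\Omega')/2-o(1)$. The first part of Lemma~\ref{lem:contig} converts this into a positive lower bound under $P$.
\end{proof}

\subsection{The three theorems}

\begin{theorem}[Strict log-concavity]
\label{thm:strict}
Almost surely, $\mu$ gives positive mass to every nonempty open subinterval of $I$. Equivalently, $\phi_\infty$ is strictly concave on $I$.
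\end{theorem}
\begin{proof}
Otherwise there are $J$, $B$ and rationals $x\in(0,1)$, $\delta\in(0,1/2]$ such that $W=[x\pm\delta x]\subset J$ and $\Omega'=\OJB\cap\{\mu(W)=0\}$ has positive probability. Take $\tau_n=0$ and $r_n=x$, so that $W_n=W$. Since $0$ is always a knot, $U_n(\tau_n)=0$. Lemma~\ref{lem:create} now contradicts the definition of $\Omega'$.
\end{proof}

Kinks are harder to exclude, because their location may be random. We show that a kink could be located early and accurately. It could then serve as the apex of a sequence of tents, and these would create an infinite amount of curvature beside it.

\begin{theorem}[Absence of kinks]
\label{thm:smooth}
Almost surely, $\mu$ has no atoms. Equivalently, $\phi_\infty$ is continuously differentiable on $I$.
\end{theorem}
\begin{proof}
Otherwise there are $J$, $B$, a rational $s$ and an event $\Omega'\subset\OJB$ of positive probability on which
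$$\phi_\infty'(\tau+)<s<\phi_\infty'(\tau-)$$
for a point $\tau$ in the interior of $J$. This point is unique. With $m=\lfloor n/\log n\rfloor$ as before, put
$$\epsilon_n=\Big(\frac{\log n}n\Big)^{1/3},\qquad r_n=\Big(\frac{(\log n)^2\log\log n}{n}\Big)^{1/3},\qquad\rho_n=\sqrt{\epsilon_mr_n}.$$
Then $\epsilon_m=o(\rho_n)$ and $\rho_n=o(r_n)$. Let $\tau_n$ be the smallest maximizer of $\hp_m(y)-sy$ over $[0,1]$, which is $\G_m$-measurable. The first two steps are carried out path by path on $\Omega'$.

\emph{Knots near $\tau$.} Suppose $n$ is large and $\rho=U_n(\tau)\ge\epsilon_n$. Lemma~\ref{lem:knots} and \eqref{eq:uniform} give $\rho^2\mu\{\tau\}\le C\sqrt{\rho\log n/n}$. Therefore $U_n(\tau)=O(\epsilon_n)$.

\emph{Locating $\tau$.} For large $n$ we have $\rho_n\ge U_m(\tau)$. By \eqref{eq:stable} at time $m$ with $W=[\tau\pm\rho_n]$, and by \eqref{eq:uniform},
$$\Big|\int H_W\,d(\mu-\mu_m)\Big|\le C(\epsilon_m/\rho_n)^{3/2}\to0 .$$
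Put $\alpha_n=\hp_m'((\tau-\rho_n)+)$ and $\beta_n=\hp_m'((\tau+\rho_n)-)$. Then $\alpha_n-\beta_n\ge\int H_W\,d\mu_m$, so
$$\liminf(\alpha_n-\beta_n)\ge\mu\{\tau\}=\phi_\infty'(\tau-)-\phi_\infty'(\tau+).$$
On the other hand, locally uniform convergence of concave functions implies $\limsup\alpha_n\le\phi_\infty'(\tau-)$ and $\liminf\beta_n\ge\phi_\infty'(\tau+)$; see \cite[Theorem 24.5]{Rock}. Hence $\alpha_n\to\phi_\infty'(\tau-)$ and $\beta_n\to\phi_\infty'(\tau+)$. For large $n$ we thus have $\beta_n<s<\alpha_n$, which forces $|\tau_n-\tau|\le\rho_n$. It follows that $U_n(\tau_n)\le U_n(\tau)+\rho_n=o(r_n)$.

\emph{Too much curvature.} Take $\delta=1/2$. On $\Omega'$ we have $W_n\subset J\cap(\tau+r_n/3,\tau+2r_n)$ for large $n$. After shrinking $\Omega'$, while keeping its probability positive, we may assume that this holds for all $n$ beyond a nonrandom threshold. Let $n_j=1000^j$. As $r_{n_{j+1}}/r_{n_j}\to1/10$, the intervals $W_{n_j}$, $j\ge j_0$, are disjoint subsets of $J$ on $\Omega'$, for some nonrandom $j_0$. By Lemma~\ref{lem:create}, increasing $j_0$ if necessary, there is $c>0$ such that
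$$2B\ge\mathbb E\big[\mu(J)1_{\Omega'}\big]\ge\sum_{j\ge j_0}\mathbb E\big[\mu(W_{n_j})1_{\Omega'}\big]\ge c\sum_{j\ge j_0}\frac1{\log n_j\,\sqrt{\log\log n_j}}=\infty,$$
a contradiction.
\end{proof}

For the last theorem the idea is as follows. If $\mu$ had a density with respect to a known measure, its mass in a very small interval would be predictable at time $n$. Lemma~\ref{lem:tilt} shows that this mass can still be changed after time $n$.

\begin{theorem}[Singularity of the curvature]
\label{thm:singular}
Let $\nu$ be a nonrandom $\sigma$-finite Borel measure on $\mathbb R$. Then $\mu\perp\nu$ almost surely.
\end{theorem}
\begin{proof}
We may replace $\nu$ by an equivalent finite measure and, by Theorem~\ref{thm:smooth}, remove its atoms. Let $\kappa(\cdot)$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\nu$. By the differentiation theorem for Radon measures \cite[Sections 1.6--1.7]{EG}, for $\nu$-almost every $x\in I$,
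\begin{equation}\label{eq:diff}
\liminf_{t\downarrow0}\frac{\nu[x\pm t]}t>0,\qquad \lim_{t\downarrow0}\frac{|\mu-\kappa(x)\nu|[x\pm t]}{\nu[x\pm t]}=0 .
\end{equation}
Suppose the theorem is false. By Fubini's theorem there are $J$, $B$, a nonrandom $x$ in the interior of $J$, and an event $\Omega'\subset\OJB$ of positive probability, on which \eqref{eq:diff} holds with $\kappa=\kappa(x)\in[1/B,B]$. On $\Omega'$ the point $x$ is in the support of $\mu$.

\emph{Choice of scales.} Take $\tau_n=x$, $\delta=1/2$ and $\eta=P(\Omega')/3$. Let $C_*$ be given by Lemma~\ref{lem:tilt}, and set
$$K_1=17(C_*+1),\qquad \epsilon=\frac1{1+K_1},\qquad R=\frac4\epsilon .$$
There are arbitrarily small $r$ such that
\begin{equation}\label{eq:doubling}
\nu[x\pm2r]\le R^2\,b,\qquad\text{where } b=\nu[x\pm\epsilon r/2].
\end{equation}
Indeed, otherwise iteration would give $\nu[x\pm t]=O(t^2)$, contrary to \eqref{eq:diff}. Let $r\to0$ along a sequence of such values. Then $b>0$, and $b\to0$ since $\nu$ has no atoms. For a large constant $L$, to be chosen in the next step, put $n=\lceil L^2/(b^2r^3)\rceil$, and thin the sequence so that $n$ is strictly increasing. Then $nr^3\to\infty$, and
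\begin{equation}\label{eq:match}
\sigma/r^2\le b/L,\qquad \sigma/r^2\sim b/L .
\end{equation}
Below, $K$ is either $0$ or $K_1$, and $A_n$ is the corresponding event of Lemma~\ref{lem:tilt}.

\emph{Knots near $x$.} We claim that $U_n(x)\le\epsilon r$ on $A_n\cap\Omega'$, for all $n$ beyond a threshold depending on the path. Suppose that $\rho=U_n(x)>\epsilon r$. For large $n$, \eqref{eq:diff} and \eqref{eq:match} give $\mu[x\pm\rho/2]\ge b/(2B)\ge L\sigma/(2Br^2)$. By \eqref{eq:scale} and Lemma~\ref{lem:tilt}(i),
$$Z_n(x,\rho)\le\frac\rho{\epsilon r}\,Z_n(x,r)\le\frac{C_*\rho\sigma}{\epsilon^2r}.$$
The right-hand side also exceeds $n^{-2/3}$. So Lemma~\ref{lem:knots} yields $L\rho/r\le CC_*/\epsilon^2$, and hence $L\le CC_*/\epsilon^3$. Choosing $L$ larger than this proves the claim. Since $\epsilon\le1/(1+K)$, Lemma~\ref{lem:tilt}(ii) now shows that
\begin{equation}\label{eq:two}
\limsup_n Q_n^K\big(\Omega'\cap\{|\Gamma_n(W_n)/\sigma-\lambda_nK/4|>C_*\}\big)\le\eta,\qquad K\in\{0,K_1\}.
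\end{equation}

\emph{Predictability.} Let $\kappa_n=\mathbb E[\kappa1_{\Omega'}\mid\G_n]$, computed under $P$, so that $\kappa_n\to\kappa$ almost surely on $\Omega'$. The variable
$$Y_n=\frac{r^2}{4\sigma}\int H_{W_n}\,d(\kappa_n\nu-\mu_n)$$
is $\G_n$-measurable. We have $W_n\subset[x\pm2r]$, and $\nu[x\pm2r]=O(\sigma/r^2)$ by \eqref{eq:doubling} and \eqref{eq:match}. So by \eqref{eq:diff}, almost surely on $\Omega'$,
$$|\Gamma_n(W_n)/\sigma-Y_n|\le\frac{r^2}{4\sigma}\Big\{|\mu-\kappa\nu|[x\pm2r]+|\kappa-\kappa_n|\,\nu[x\pm2r]\Big\}\to0 .$$
Thus \eqref{eq:two} holds with $Y_n$ in place of $\Gamma_n(W_n)/\sigma$ and $C_*+1$ in place of $C_*$. By the second part of Lemma~\ref{lem:contig}, we may then replace $Q_n^K$ by $P$:
$$\limsup_nP\big(\Omega'\cap\{|Y_n-\lambda_nK/4|>C_*+1\}\big)\le\eta,\qquad K\in\{0,K_1\}.$$
But $\lambda_nK_1/4>2(C_*+1)$, so these two events cover $\Omega'$. Hence $P(\Omega')\le2\eta=\tfrac23P(\Omega')$, a contradiction.
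\end{proof}

\section{Illustrations}
\label{sec:illustrations}

\subsection{Posterior samples}
Taking $\nu$ to be Lebesgue measure describes a single draw.

\begin{corollary}[The score is a singular function]
\label{cor:score}
Almost surely, $\phi_\infty'$ is continuous and strictly decreasing on $I$, and its derivative vanishes almost everywhere. The density $f_\infty$ is continuously differentiable on $I$, but $f_\infty'$ is absolutely continuous on no subinterval of $I$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:strict}--\ref{thm:singular}. If $f_\infty'$ were absolutely continuous on a compact subinterval, then so would be $\phi_\infty'=f_\infty'/f_\infty$, which would make $\phi_\infty'$ constant there.
\end{proof}

The posterior therefore gives probability zero to several standard regularity conditions, even when they are required on only one small interval. These include a twice continuously differentiable log-density, as in \cite{BRW}, a strongly concave one, as in \cite[Theorem 4.3]{DR}, and a piecewise affine one, as in \cite{KGS}.

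Nor is there a common set on which the different draws bend in a comparable way.

\begin{corollary}[Independent draws]
The curvatures of two independent posterior draws, based on the same data, are almost surely mutually singular.
\end{corollary}
\begin{proof}
Condition on the second draw, and apply Theorem~\ref{thm:singular} with $\nu$ equal to its curvature, which is $\sigma$-finite.
\end{proof}

The theorems also describe a long finite run. The knots fill up the support, and every kink fades, including those of the original NPMLE.

\begin{corollary}[Knots of the iterates]
Almost surely, for every compact interval $J\subset I$,
$$\sup_{x\in J}\operatorname{dist}(x,S_n)\to0\qquad\text{and}\qquad\sup_{x\in J}\big\{\hp_n'(x-)-\hp_n'(x+)\big\}\to0 .$$
\end{corollary}
\begin{proof}
Locally uniform convergence of $\hp_n$ implies that $\mu_n\to\mu$ vaguely on $I$. By compactness of $J$, failure of the first limit would give an open interval of $\mu$-measure zero, and failure of the second would give an atom of $\mu$.
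\end{proof}

\subsection{Comparison with the Dirichlet process construction}
Under the prior of \cite{MRS}, the log-density on its support $[a,b]$ is, up to an additive constant,
$$\gamma_1\int\frac{\min(u,x-a)}u\,d\Pi(u)-\gamma_2(x-a),$$
where $\Pi$ is a Dirichlet process. Its curvature is a translate of the measure $\gamma_1u^{-1}d\Pi(u)$, and so is purely atomic. The posterior is absolutely continuous with respect to the prior, and inherits this property. By Theorems~\ref{thm:strict} and~\ref{thm:smooth}, that posterior and the martingale posterior are mutually singular for every data set, however similar their credible bands may look.

For the same reason, the law of the output $\hf_M$ of a run stopped at a finite time $M$ is singular with respect to the law of $f_\infty$. Such an output approximates the density and its slope locally uniformly on $I$. Its linear pieces and its finite number of knots, however, are effects of stopping.

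\section{Summary and discussion}
\label{sec:discussion}
We have shown that repeated sampling and refitting turns a piecewise linear log-density into one whose curvature has full support in $I$, has no atoms, and is singular with respect to any given measure. Although the method uses no prior, it makes a very definite almost sure assertion about the regularity of the unknown density, and the data have no influence on that assertion.

Our results are qualitative, and concern the interior of the support in one dimension. We have not determined the Hausdorff dimension of $\mu$, or whether $\phi_\infty'$ satisfies a H\"older condition of some order less than one. The proofs suggest that curvature is redistributed at successive scales, as in a multiplicative cascade, and it would be interesting to know whether the dimension is a universal constant strictly between $0$ and $1$. An extension to several dimensions would require a substitute for Lemma~\ref{lem:marshall}, which relies on the intervals between consecutive knots.

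\begin{thebibliography}{99}
\small
\bibitem{BRW} F.~Balabdaoui, K.~Rufibach and J.~A. Wellner. Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.}, 37:1299--1331, 2009.
\bibitem{BS} D.~Barzilai and O.~Shamir. When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046, 2025.
\bibitem{BPR} P.~Berti, L.~Pratelli and P.~Rigo. Exchangeable sequences driven by an absolutely continuous random measure. \emph{Ann. Probab.}, 41:2090--2102, 2013.
\bibitem{Blackwell} D.~Blackwell. Discreteness of Ferguson selections. \emph{Ann. Statist.}, 1:356--358, 1973.
\bibitem{CW} F.~Cui and S.~G. Walker. Martingale posterior distributions for log-concave density functions. arXiv:2401.14515, 2024.
\bibitem{CS} M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4:254--270, 2010.
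\bibitem{DF} L.~E. Dubins and D.~A. Freedman. Random distribution functions. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~II, part~1, pages 183--214, 1967.
\bibitem{DR} L.~D\"umbgen and K.~Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli}, 15:40--68, 2009.
\bibitem{DRW} L.~D\"umbgen, K.~Rufibach and J.~A. Wellner. Marshall's lemma for convex density estimation. \emph{IMS Lecture Notes Monogr. Ser.}, 55:101--107, 2007.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{FHW} E.~Fong, C.~Holmes and S.~G. Walker. Martingale posterior distributions. \emph{J. R. Stat. Soc. Ser. B}, 85:1357--1391, 2023.
\bibitem{FY} E.~Fong and A.~Yiu. Bayesian quantile estimation and regression with martingale posteriors. arXiv:2406.03358, 2024.
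\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
\bibitem{GJW} P.~Groeneboom, G.~Jongbloed and J.~A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.}, 29:1653--1698, 2001.
\bibitem{Hilbert} T.~Hilbert, D.~Christensen, T.~Svardal, L.~R{\o}nneberg and E.~A. Stoltenberg. Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927, 2026.
\bibitem{KGS} A.~K.~H. Kim, A.~Guntuboyina and R.~J. Samworth. Adaptation in log-concave density estimation. \emph{Ann. Statist.}, 46:2279--2306, 2018.
\bibitem{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44:2756--2779, 2016. Also arXiv:1404.2298, where the entropy bound is Theorem~8.
\bibitem{Klee} V.~Klee. Some new results on smoothness and rotundity in normed linear spaces. \emph{Math. Ann.}, 139:51--63, 1959.
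\bibitem{MRS} E.~Mariucci, K.~Ray and B.~Szab\'o. A Bayesian nonparametric approach to log-concave density estimation. \emph{Bernoulli}, 26:1070--1097, 2020.
\bibitem{Pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18:698--712, 1990.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{WS} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.
\bibitem{Zam} T.~Zamfirescu. The curvature of most convex surfaces vanishes almost everywhere. \emph{Math. Z.}, 174:135--139, 1980.
\end{thebibliography}
\end{document}
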